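# Embodied Universal Approximation with 2(d − 1) Feature Vectors of Logarithmic Interaction Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a finite sensorimotor loop with $n$ actuators whose world dynamics has dimension at most $d\ge2$. The known exponential policy models that generate all behaviours of all such loops have either few feature vectors or a low interaction order. I show that one model can have both. For every $n$, there is an embodied universal approximator with $2(d-1)$ feature vectors of interaction order at most $\lceil\log_2(4d/3)\rceil$. If there are at least $d$ world states and $2^n\ge 2d$, then no exponential policy model with this property has fewer feature vectors, and none has order below $\lceil\log_2d\rceil$. The order is thus optimal up to one, and both minima are attained together whenever $2^{k-1}<d\le3\cdot2^{k-2}$ for some $k$. The proof constructs neighborly polytopes whose vertices are the image of the Boolean cube under a polynomial map of logarithmic degree.

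**Keywords:** sensorimotor loop, cheap design, exponential family, interaction order, neighborly polytope

**Contents:** 1 Introduction · 2 Two Costs of a Policy Model · 3 Self-Similar Feature Vectors · 4 Models That Are Cheap in Both Senses · 5 Conclusions · 6 Appendix

## 1 Introduction

According to the principle of cheap design, the constraints of a body should permit a simple brain. Ay [2] made this precise through the notion of an embodied universal approximator, a controller model that generates every behaviour of which the body is capable. He measured the constraints by a dimension $d$ of the world dynamics. For $n$ binary actuators, he gave two exponential policy models that require no knowledge of the body beyond $d$.

The first model uses the powers of a single linear function of the actuators. It is small, but it couples up to $2d$ actuators at a time. The second rests on a theorem of Kahle [6] and couples only about $\log_2d$ actuators at a time. However, it needs a parameter for every such group of actuators. The related Boltzmann machine controllers of [2, 9] use hidden nodes, and their numbers of parameters also grow with $n$.

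This suggests a trade-off between dimension and interaction order. The same tension appears in the work of Ay and Knauf [3, Section 3]. They ask whether the low-dimensional exponential families that approximate the maximisers of multi-information can also have low interaction order, and they obtain such families for global maximisers.

In this article I prove that, for finite state sets, the trade-off amounts to at most one unit of interaction order.

| Model | Feature vectors | Interaction order at most |
|---|---|---|
| Powers of a linear function [2] | $2d$ | $2d$ |
| Full interaction model [2, 6] | $\sum_{i=1}^{k}\binom ni$ | $k=\lceil\log_2(d+1)\rceil$ |
| Closed-form model (Proposition 8) | $4d-6$ | $2\log_3(4d-5)$ |
| **Theorem 10** | $2d-2$ | $\lceil\log_2(4d/3)\rceil$ |

With at least $d$ world states and $2^n\ge2d$, every exponential embodied universal approximator needs $2d-2$ feature vectors and order $\lceil\log_2d\rceil$. For example, let $n=100$ and $d=24$. The two known models have 48 feature vectors of order up to 48, or about 79 million of order up to 5. Theorem 10 gives 46 feature vectors of order up to 5, and neither number can be lowered.

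Section 2 recalls the setting and reduces the problem to one about polytopes. Section 3 introduces feature vectors generated by one triangular matrix, and shows that finitely many conditions on this matrix give universality for all $n$ at once. Section 4 solves these conditions with sparse matrices and derives the main theorem. The longer proofs are in the Appendix.

## 2 Two Costs of a Policy Model

### 2.1 Embodied Universal Approximation

We use the sensorimotor loop of [2], with finite sets $\mathscr W,\mathscr S,\mathscr C,\mathscr A$ of world, sensor, controller and actuator states. The extrinsic mechanisms are Markov kernels
$$\alpha:\mathscr W\times\mathscr A\to\Delta_{\mathscr W},\qquad \beta:\mathscr W\to\Delta_{\mathscr S}.$$
The intrinsic mechanisms are a policy $\pi:\mathscr C\to\Delta_{\mathscr A}$ and an update $\varphi:\mathscr C\times\mathscr S\to\Delta_{\mathscr C}$. One time step applies $\pi,\alpha,\beta,\varphi$ in this order. The *behaviour* is the law of the world process $w^1,w^2,\dots$ as a function of the initial pair $(w^0,c^0)$.

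Let $V_\alpha\subseteq\mathbb R^{\mathscr A}$ be the span of the functions $a\mapsto\alpha(w,a;w')$. It contains the constants. Put
$$\Sigma_d:=\{(\alpha,\beta):\dim V_\alpha\le d\}.$$
Throughout, $d\ge2$ and $s:=d-1$.

**Definition 1** ([2]). A set $\mathcal M$ of policies is an *embodied universal approximator for $\Sigma_d$* if, for each $(\alpha,\beta)\in\Sigma_d$, the behaviour of every pair $(\pi,\varphi)$ is also the behaviour of a pair $(\pi',\varphi')$ with $\pi'\in\overline{\mathcal M}$.

A policy influences behaviour only through the sums $\sum_a\pi(c;a)\alpha(w,a;w')$. It therefore suffices to reproduce, for each $c$, the expectations of the functions in $V_\alpha$.

### 2.2 Dimension and Interaction Order

Let $\mathscr A=\mathscr A_1\times\dots\times\mathscr A_n$, with $|\mathscr A_i|\ge2$. A list $F=(F_1,\dots,F_D)$ of *feature vectors* $F_\ell:\mathscr A\to\mathbb R$ defines the *exponential policy model* $\mathcal M_F$, consisting of the policies
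$$\pi_\theta(c;a)=\frac{\exp\big(\sum_{\ell=1}^D\theta_\ell(c)F_\ell(a)\big)}{\sum_{a'}\exp\big(\sum_{\ell=1}^D\theta_\ell(c)F_\ell(a')\big)},\qquad\theta(c)\in\mathbb R^D.\tag{1}$$
The rows $\pi_\theta(c;\cdot)$ range independently over an exponential family $\mathcal E_F\subseteq\Delta_{\mathscr A}$.

The first cost of this model is $D$, the number of parameters per controller state. The second is its *interaction order*. This is the least $k$ such that every $F_\ell$ is a sum of functions of at most $k$ actuators each. For binary actuators it is the polynomial degree, whether their states are written as $0,1$ or as $\pm1$.

**Definition 2.** The list $F$ is *$s$-neighborly* if, for every $Y\subseteq\mathscr A$ with $|Y|\le s$, some function in $\operatorname{span}(1,F_1,\dots,F_D)$ vanishes on $Y$ and is positive outside $Y$.

In [2], universality is deduced from the approximation of all distributions with at most $d$ support points. A standard topological argument, of the kind used for generalised Birch theorems [10], saves one point.

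**Proposition 3.** *If $F$ is $(d-1)$-neighborly, then $\overline{\mathcal E_F}$ contains every distribution with at most $d-1$ support points, and $\mathcal M_F$ is an embodied universal approximator for $\Sigma_d$.*

Two known obstructions limit the costs. These are Radon's theorem (see [12]) and the parity relation on a subcube (see [6, 11]).

**Proposition 4.** *Assume $|\mathscr W|\ge d$ and $2^n\ge2d$. If $\mathcal M_F$ is an embodied universal approximator for $\Sigma_d$, then $D\ge2(d-1)$, and the interaction order is at least $\lceil\log_2d\rceil$.*

Both propositions are proved in the Appendix.

## 3 Self-Similar Feature Vectors

### 3.1 From Powers to Matrices

For now let $\mathscr A=\{0,1\}^n$. The power model of [2] derives from the moment curve [8, 11]. Its feature vectors can be taken to be $f^\ell$, where $f(a)=\sum_i\varepsilon^{i-1}a_i$ and $\varepsilon>0$ is small. Writing $a=(a_1,a')$, we have $f(a)=a_1+\varepsilon f(a')$. Fixing the first actuator thus transforms a polynomial in $f$ by a shift and a rescaling. The high interaction order arises because the shift connects each power with all lower ones. We keep the rescaling and replace the shift.

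Let $e_0,\dots,e_D$ be the standard basis of $\mathbb R^{D+1}$, and identify $\mathbb R^m$ with $\operatorname{span}(e_0,\dots,e_{m-1})$. Let $T$ be a *unitriangular* matrix of size $D+1$, that is, upper triangular with ones on the diagonal. Let $\Lambda=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon^D)$. For $\theta\in\mathbb R^{D+1}$ put
$$g_\theta(a):=\big(\Lambda T^{a_n}\cdots\Lambda T^{a_1}\theta\big)_0,\qquad F_\ell:=g_{e_\ell}.\tag{2}$$
Then $F_0=1$ and $g_\theta=\sum_\ell\theta_\ell F_\ell$. We allow $n=0$, in which case the cube is a point and $g_\theta=\theta_0$. For $n\ge1$,
$$g_\theta(0,a')=g_{\Lambda\theta}(a'),\qquad g_\theta(1,a')=g_{\Lambda T\theta}(a').\tag{3}$$
In particular,
$$F_\ell(a_1,a')=\varepsilon^\ell F_\ell(a')+a_1\sum_{m<\ell}T_{m\ell}\,\varepsilon^mF_m(a').$$
Induction on $n$ now gives the following bound.

**Lemma 5.** *Let $\delta(0),\dots,\delta(D)$ be non-negative integers such that $\delta(m)<\delta(\ell)$ whenever $m<\ell$ and $T_{m\ell}\ne0$. Then, for every $n$, the function $F_\ell$ has degree at most $\delta(\ell)$.*

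### 3.2 A Finite Criterion for All Numbers of Actuators

Suppose that $Y$ has $p$ points with $a_1=0$ and $q$ points with $a_1=1$. In the power model, $Y$ is exposed by the polynomial $\prod_{y\in Y}(z-f(y))^2$. For small $\varepsilon$, this is close to $z^{2p}(z-1)^{2q}$. The next definition retains two properties of that polynomial: its orders of vanishing at $0$ and $1$, and the signs of its first non-zero Taylor coefficients there.

**Definition 6.** Let $0=\nu_0<\nu_1<\dots<\nu_s=D$ be integers. A unitriangular matrix $T$ is *admissible* for this sequence if the following holds for all $p,q\ge0$ with $r:=p+q\le s$.

1. The functionals $\theta\mapsto\theta_\ell$ for $\ell<\nu_p$ and $\theta\mapsto(T\theta)_\ell$ for $\ell<\nu_q$ are linearly independent on $\mathbb R^{\nu_r}$.
2. They all vanish at some $h\in e_{\nu_r}+\mathbb R^{\nu_r}$ with $h_{\nu_p}>0$ and $(Th)_{\nu_q}>0$.

These conditions do not involve $n$. Nevertheless, they control all small subsets of all cubes.

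**Proposition 7.** *Let $T$ be admissible for $\nu_0,\dots,\nu_s$. There is $\varepsilon_0>0$ such that, for all $0<\varepsilon<\varepsilon_0$ and all $n$, the feature vectors $F_1,\dots,F_D$ of (2) are $s$-neighborly on $\{0,1\}^n$.*

The proof is in the Appendix. Separation of scales is a familiar device in polytope theory. For instance, Joswig and Ziegler [5] use it to project deformed cubes while preserving a skeleton of the cube. Here, every set of $s$ vertices has to become a face.

## 4 Models That Are Cheap in Both Senses

### 4.1 A Model in Closed Form

In characteristic three, the power $f^{3^j}$ of a linear function of binary variables is again linear. The degree of $f^\ell$ is therefore at most the ternary digit sum of $\ell$. This observation is classical in coding theory [7]. It carries no information about positivity by itself. However, it proves that certain integer determinants are non-zero, and two spare dimensions at each splitting of $Y$ then allow us to choose the signs.

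**Proposition 8.** *Write $\ell=\sum_j\ell_j3^j$ with $\ell_j\in\{0,1,2\}$, and define on $\{0,1\}^n$*
$$f_j(a):=\sum_{i=1}^n\varepsilon^{3^j(i-1)}a_i,\qquad F_\ell:=\prod_jf_j^{\ell_j},\qquad1\le\ell\le4d-6.\tag{4}$$
*If $\varepsilon>0$ is below a threshold depending only on $d$, then $\mathcal M_F$ is an embodied universal approximator for $\Sigma_d$. Its interaction order is at most $2\log_3(4d-5)$.*

The proof is in the Appendix. This model depends on the actuators through only $\lceil\log_3(4d-5)\rceil$ weighted sums $f_j$, and the same sums serve for every body in $\Sigma_d$.

### 4.2 The Minimal Number of Feature Vectors

To reach $D=2s$ we take $\nu_r=2r$, which leaves no spare dimensions. All signs must now come from the matrix itself. The central step of this article is that this is possible even though, in each column, only the upper half of the entries above the diagonal may be used.

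**Proposition 9.** *For every $s\ge1$ there is a unitriangular matrix $T$ of size $2s+1$, admissible for $\nu_r=2r$, whose entries above the diagonal satisfy*
$$T_{m\ell}=0\quad\text{unless}\quad\ell\ge2m+1\ \text{ or }\ (m,\ell)=(1,2).\tag{5}$$

The proof, given in the Appendix, constructs the columns two at a time. We obtain the main result.

**Theorem 10.** *Let $d\ge2$, and let $\mathscr A$ be a product of any number of finite actuator state sets. There are $2(d-1)$ feature vectors on $\mathscr A$, of interaction order at most*
$$k(d):=\lceil\log_2(4d/3)\rceil,$$
*that are $(d-1)$-neighborly. For all finite $\mathscr W,\mathscr S,\mathscr C$, their policy model (1) is an embodied universal approximator for $\Sigma_d$.*

*Assume in addition that $|\mathscr W|\ge d$ and $2^n\ge2d$. Among all exponential policy models that are embodied universal approximators for $\Sigma_d$, this one has the least number of feature vectors, and its order exceeds the least possible order by at most one. Its order is the least possible if $2^{k-1}<d\le3\cdot2^{k-2}$ for some integer $k$.*

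*Proof.* For binary actuators, apply Proposition 7 to the matrix of Proposition 9. This gives $2s$ feature vectors that are $s$-neighborly.

To bound their degree, put $\delta(0)=0$. For $\ell\ge1$, let $\delta(\ell)$ be the least $k\ge1$ with $\ell\le3\cdot2^{k-1}-2$. Then $\delta(0)<\delta(\ell)$ for $\ell\ge1$, and $\delta(1)<\delta(2)$. If $m\ge1$, $\ell\ge2m+1$ and $\delta(\ell)=k$, then $k\ge2$ and $m\le3\cdot2^{k-2}-2$, so that $\delta(m)<k$. Hence Lemma 5 applies, and all degrees are at most $\delta(2d-2)=k(d)$.

For general actuators, encode each $\mathscr A_i$ injectively by a block of bits, and restrict the binary feature vectors to the resulting subset of a cube. Restriction preserves neighborliness. A monomial in $k$ bits depends on at most $k$ actuators, so the bound on the order is also preserved.

Universality follows from Proposition 3. The optimality statements follow from Proposition 4, since $k(d)\le\lceil\log_2d\rceil+1$ for all $d$, and $k(d)=\lceil\log_2d\rceil$ in the stated range. $\square$

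For $s\le3$ one can use the leading blocks of size $2s+1$ of
$$T=\begin{pmatrix}1&1&1&2&1&-2&7\\0&1&2&5&3&-5&17\\0&0&1&0&0&-2&9\\0&0&0&1&0&0&0\\0&0&0&0&1&0&0\\0&0&0&0&0&1&0\\0&0&0&0&0&0&1\end{pmatrix}.$$
For example, let $d=3$ and $x_i=\varepsilon^{i-1}a_i$. The feature vectors are
$$\sum_ix_i,\qquad\Big(\sum_ix_i\Big)^2,\qquad2\sum_ix_i^3+5\sum_{i<j}x_i^2x_j,\qquad\sum_ix_i^4+3\sum_{i<j}x_i^3x_j.$$
They involve only pairwise interactions. With four parameters per controller state, they are universal for $\Sigma_3$, however many actuators there are.

In geometric terms, Kahle [6] showed that the marginal polytope of the full $k$-interaction model is $(2^k-1)$-neighborly. Theorem 10 shows that, for $1\le s<3\cdot2^{k-2}$, one linear projection to $\mathbb R^{2s}$ preserves all of its faces with at most $s$ vertices.

### 4.3 Maximisers of Information Divergence

A local maximiser of the information divergence from an exponential family of dimension $m$ has at most $m+1$ support points [1, 8]. We can therefore apply Theorem 10 and Proposition 3 with $d=m+2$.

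**Corollary 11.** *On any finite product space, and for every $m\ge0$, there is an exponential family of dimension at most $2m+2$ and interaction order at most $\lceil\log_2(4(m+2)/3)\rceil$ with the following property. Its closure contains all local maximisers of the information divergence from all exponential families of dimension at most $m$ on that space.*

The multi-information of $n$ binary units is the divergence from a family of dimension $n$. All its local maximisers are thus approximated by a family of dimension at most $2n+2$ and order at most $\log_2n+O(1)$. This answers the question of Ay and Knauf [3] for all local maximisers, with logarithmic order. I do not claim that this order is necessary for their particular problem.

## 5 Conclusions

Low dimension and low interaction order were proposed in [2] through different designs. For exponential policy models on finite state sets, one design achieves the minimum of the first cost and comes within one of the minimum of the second. For binary actuators it is specified by a matrix of size $2d-1$ and a number $\varepsilon$, both depending only on $d$. An agent can therefore gain actuators, or change its body within $\Sigma_d$, without any change in this specification or in the number of its parameters.

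One unit of order remains undecided. For $d=2$ and $n\ge3$ it cannot be saved with two feature vectors, since a planar projection of the three-dimensional cube has at most six vertices. For the other $d$ with $3\cdot2^{k-2}<d\le2^k$, I do not know whether $2(d-1)$ feature vectors of order $k$ suffice for all $n$.

Finally, the results concern representation, and the parameters may have to be large. This is unavoidable when $D$ does not grow with $n$. Suppose that $|F_\ell|\le1$, and that each of $2^n$ actuator states has probability at least $2/3$ for some $\theta\in[-R,R]^D$. Comparing log-odds shows that these parameter vectors are at least $(\ln2)/D$ apart in the maximum norm. Hence $2^n\le(1+2RD/\ln2)^D$. Numerical precision is thus a separate cost, which no choice of feature vectors removes.

## 6 Appendix

*Proof.* **(Proposition 3)** Let $\mu$ have support $Y$ with $|Y|\le s$, and let $g$ be the function for $Y$ from Definition 2. For each $y\in Y$, the function for $Y\setminus\{y\}$ is non-zero at exactly one point of $Y$, namely $y$. Hence some $h\in\operatorname{span}(1,F_1,\dots,F_D)$ equals $\ln\mu$ on $Y$. As in [2], the normalisation of $e^{h-tg}$ belongs to $\mathcal E_F$ and tends to $\mu$ as $t\to\infty$.

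Now let $\dim V_\alpha=m+1\le d$. The case $m=0$ is trivial. Otherwise, complete the constant function $1$ to a basis of $V_\alpha$. Let $L:\Delta_{\mathscr A}\to\mathbb R^m$ give the expectations of the other $m$ basis functions. Then $P:=L(\Delta_{\mathscr A})$ is an $m$-dimensional polytope, and it suffices to show $L(\overline{\mathcal E_F})=P$.

Triangulate $\partial P$ using only vertices of $P$. Lift each vertex to a point mass in its preimage under $L$, and extend affinely over the simplices. This gives a continuous map $\sigma:\partial P\to\Delta_{\mathscr A}$ with $L\sigma=\mathrm{id}$. Its values have at most $m\le s$ support points, so they lie in $\overline{\mathcal E_F}$. In particular, $\partial P\subseteq L(\overline{\mathcal E_F})$.

The map $\mu\mapsto\sum_a\mu(a)F(a)$ is a homeomorphism from $\overline{\mathcal E_F}$ onto $\operatorname{conv}F(\mathscr A)$; see [4] and [11, Section 2]. Thus $\overline{\mathcal E_F}$ is contractible. If an interior point $z$ of $P$ were not in $L(\overline{\mathcal E_F})$, the inclusion $\partial P\to P\setminus\{z\}$ would factor through a contractible space. This is impossible, because the inclusion is a homotopy equivalence and the sphere $\partial P$ is not contractible. $\square$

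*Proof.* **(Proposition 4)** Let $\mu$ have support $Y$ with $|Y|\le s$. Choose distinct world states $w_*$ and $w_y$, $y\in Y$. Let $\alpha$ lead to $w_y$ under the action $y\in Y$, and to $w_*$ under all other actions. Then $\dim V_\alpha\le d$. The law of $w^1$ determines $\pi(c^0;y)$ for all $y\in Y$. Universality therefore forces $\mu\in\overline{\mathcal E_F}$.

Suppose that a distribution $\mu'$ gives the same expectations to $F$ as $\mu$. Choose $\mu_t\in\mathcal E_F$ with $\mu_t\to\mu$. Since $\ln\mu_t\in\operatorname{span}(1,F_1,\dots,F_D)$,
$$\sum_a\mu'(a)\ln\mu_t(a)=\sum_a\mu(a)\ln\mu_t(a).$$
The right side stays bounded, so $\mu'$ is supported in $Y$. Consequently, two distributions with disjoint supports and equal expectations of $F$ must both have more than $s$ support points.

If $D\le2s-1$, the images under $F$ of any $2s+1$ actuator states are affinely dependent. The normalised positive and negative parts of a dependence are two such distributions, and one has at most $s$ support points. Hence $D\ge2s$.

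Suppose that the order $k$ satisfies $2^k\le s$. Then $k+1\le n$, and $\mathscr A$ contains a binary subcube of dimension $k+1$. The uniform distributions on its even and odd points give equal expectations to every function of at most $k$ actuators. They have $2^k\le s$ support points each, a contradiction. Hence $2^k\ge d$. $\square$

*Proof.* **(Proposition 7)** We use the maximum norm and the associated operator norm. Given $r$, split a vector as $\theta=(\theta_<,\theta_\ge)$, according to whether the index is below $\nu_r$ or not. Call the subspace $\{\theta:\theta_<=M\theta_\ge\}$ an *$r$-graph with slope $M$*.

*Constants.* Fix $p,q$ with $r=p+q\le s$, and let $h^{pq}$ be the vector from Definition 6. Extend the functionals in that definition by $\nu_r-\nu_p-\nu_q$ *auxiliary functionals*, so that all $\nu_r$ of them are independent on $\mathbb R^{\nu_r}$. By choosing their values at $e_{\nu_r}$, we can make the auxiliary functionals vanish at $h^{pq}$. Let $G^{pq}$ be the matrix with these $\nu_r$ functionals as rows. Its first $\nu_r$ columns form an invertible matrix. Its kernel is therefore an $r$-graph, with some slope $M^{pq}$, and this kernel contains $h^{pq}$.

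Put $K:=1+\max_{p,q}\|M^{pq}\|$. There are $\rho\in(0,1)$ and $B>0$ such that, for all $p,q$, the inequality $\|\theta-h^{pq}\|\le\rho$ implies
$$0<\|\theta\|\le B\,\theta_{\nu_p},\qquad0<\|T\theta\|\le B\,(T\theta)_{\nu_q}.\tag{6}$$
Put $\eta:=\rho/(2K)$, and define the cones
$$C_r:=\{\theta:\ \theta_{\nu_r}>0,\ \ |\theta_\ell|\le\eta\,\theta_{\nu_r}\text{ for all }\ell>\nu_r\}.$$
Choose $\varepsilon_0\in(0,1)$ with $\varepsilon_0B\le\eta$, and so small that the following holds for all $p,q$: if $\|G-G^{pq}\|\le\varepsilon_0K\|T\|$, then $\ker G$ is a $(p+q)$-graph whose slope is within $\rho/2$ of $M^{pq}$. This is possible by continuity of matrix inversion. Let $0<\varepsilon<\varepsilon_0$.

*Claim.* For every $n\ge0$ and every $Y\subseteq\{0,1\}^n$ with $|Y|=r\le s$, there is an $r$-graph $U_Y$ with slope of norm at most $K$ such that
$$\theta\in U_Y\cap C_r\quad\Longrightarrow\quad g_\theta=0\text{ on }Y\ \text{ and }\ g_\theta>0\text{ outside }Y.$$
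The claim proves the proposition, because the point of $U_Y$ with $\theta_\ge=(1,0,\dots,0)$ lies in $C_r$.

For $n=0$, take slope zero. If $Y$ is empty, then $g_\theta=\theta_0>0$ on $C_0$. If $Y$ is the single point, then $\theta_0=0$ on $U_Y$, since $\nu_1\ge1$.

For $n\ge1$, put $Y_b:=\{a':(b,a')\in Y\}$ for $b=0,1$, and let $p=|Y_0|$ and $q=|Y_1|$. Define $U_Y$ by the conditions
$$\Lambda\theta\in U_{Y_0},\qquad\Lambda T\theta\in U_{Y_1},$$
together with the vanishing of the auxiliary functionals for $(p,q)$. If $M'$ is the slope of $U_{Y_0}$, the first condition reads
$$\theta_\ell-\sum_{m\ge\nu_p}\varepsilon^{m-\ell}M'_{\ell m}\theta_m=0\qquad(\ell<\nu_p).$$
Every exponent $m-\ell$ is at least one. The second condition has the same form, with $T\theta$, $\nu_q$ and the slope of $U_{Y_1}$. Hence $U_Y=\ker G$, where $\|G-G^{pq}\|\le\varepsilon K\|T\|$. It follows that $U_Y$ is an $r$-graph whose slope $M$ satisfies $\|M-M^{pq}\|\le\rho/2$. In particular, $\|M\|\le K$.

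Let $\theta\in U_Y\cap C_r$, scaled so that $\theta_{\nu_r}=1$. Then $\|\theta_\ge-h^{pq}_\ge\|\le\eta\le\rho$, and
$$\|\theta_<-h^{pq}_<\|\le\|M\|\,\eta+\|M-M^{pq}\|\le\rho.$$
Thus (6) holds. It gives $(\Lambda\theta)_{\nu_p}>0$ and, for $\ell>\nu_p$,
$$|(\Lambda\theta)_\ell|\le\varepsilon B\,(\Lambda\theta)_{\nu_p}\le\eta\,(\Lambda\theta)_{\nu_p}.$$
So $\Lambda\theta\in U_{Y_0}\cap C_p$. In the same way, $\Lambda T\theta\in U_{Y_1}\cap C_q$. The claim follows from (3) and the induction hypothesis. $\square$

*Proof.* **(Proposition 8)** Let $D=4s-2$, and identify $e_\ell$ with the monomial $\prod_jz_j^{\ell_j}$. Let $T$ substitute $z_j+1$ for $z_j$, for all $j$ simultaneously. This is a unitriangular integer matrix. The matrix $\Lambda$ substitutes $\varepsilon^{3^j}z_j$ for $z_j$. By (3), the feature vectors (2) are those in (4).

We show that $T$ is admissible for $\nu_0=0$ and $\nu_r=4r-2$, $r\ge1$. If $p=0$ or $q=0$, the first condition of Definition 6 follows from triangularity. For $q=0$, take $h=e_{\nu_p}$, which has $(Th)_0=1$. For $p=0$, take $h=T^{-1}e_{\nu_q}$. The ternary digit sum of the even number $\nu_q$ is even, so $h_0=1$.

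If $p,q\ge1$, then $\nu_r=(\nu_p+1)+(\nu_q+1)$ for $r=p+q$. Consider the square integer matrix of the map
$$\mathbb R^{\nu_r}\ni\theta\ \longmapsto\ \big(\theta_0,\dots,\theta_{\nu_p},\,(T\theta)_0,\dots,(T\theta)_{\nu_q}\big).\tag{7}$$
Modulo three, the substitution $z_j=z^{3^j}$ identifies $e_\ell$ with $z^\ell$, and $T$ with the shift $z\mapsto z+1$. A kernel vector modulo three is then a polynomial of degree below $\nu_r$ that is divisible by $z^{\nu_p+1}(z-1)^{\nu_q+1}$. Such a polynomial is zero. The determinant of (7) is therefore a non-zero integer. The coordinates listed in (7) can thus be prescribed arbitrarily on $e_{\nu_r}+\mathbb R^{\nu_r}$, which gives both conditions.

Propositions 7 and 3 now yield universality. Finally,
$$\ell+1\ge\prod_j(\ell_j+1)\ge3^{\frac12\sum_j\ell_j},$$
so the degree of $F_\ell$ is at most $\sum_j\ell_j\le2\log_3(4d-5)$. $\square$

*Proof.* **(Proposition 9)** Write $t_\ell:=Te_\ell-e_\ell$. Call an entry above the diagonal *free* if (5) allows it to be non-zero. Let $Q(\ell,m)$ be the minor of $T$ with rows $0,\dots,m-1$ and columns $\ell,\dots,\ell+m-1$. Thus $Q(\ell,0)=Q(0,m)=1$.

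*Step 1: Admissibility in terms of minors.* For $\nu_r=2r$, the first condition of Definition 6 says that $Q(2p,2q)\ne0$. The vector $h$ is then determined by its linear equations, and Cramer's rule gives
$$h_{2p}=\frac{Q(2p+1,2q)}{Q(2p,2q)},\qquad(Th)_{2q}=\frac{Q(2p,2q+1)}{Q(2p,2q)}.$$
We therefore need, for each $j\le s$,
$$Q(2p,2q)\,Q(2p+1,2q)>0,\qquad Q(2p,2q)\,Q(2p,2q+1)>0\qquad(p+q=j).\tag{$A_j$}$$
These are open conditions on the columns $0,\dots,2j$. Condition $(A_0)$ is trivial, and $(A_1)$ holds for $t_1=e_0$ and $t_2=e_0+2e_1$.

Let $2\le j\le s$, and suppose that the columns up to $2j-2$ satisfy (5) and $(A_0),\dots,(A_{j-1})$. From $(A_{j-1})$ we obtain
$$Q(\ell,m)\ne0\ \text{ if }\ \ell+m=2j-1,\qquad Q(2j-2,1)>0,\qquad Q(1,2j-2)>0.\tag{8}$$

We may also assume the following:

$(*)$ For $1\le r\le j-1$, the minor with rows $0,\dots,r-1$ and columns $\{r\}\cup\{2j-r,\dots,2j-2\}$ is non-zero.

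Indeed, all entries of this minor lie above the diagonal. The entries $(0,r)$ and $(i,\,2j-r-1+i)$, $1\le i\le r-1$, are free, because $i\le r-1\le2j-r-2$. They meet each row and each column of the minor once. The minor is therefore a non-zero polynomial in the free entries. An arbitrarily small perturbation of the columns already chosen gives $(*)$ and preserves the earlier conditions.

It remains to find $u:=t_{2j-1}$ and $v:=t_{2j}$ satisfying $(A_j)$. For these two columns, (5) means exactly that $u,v\in\mathbb R^j$.

*Step 2: A chain of vectors in the plane.* For $1\le m\le2j-1$, define the linear functional
$$\lambda_m(y):=\det\big(Te_{2j-m},\dots,Te_{2j-2},\,y\big),$$
where all $m$ columns are restricted to the rows $0,\dots,m-1$. It depends only on the columns already chosen. Put
$$P_m:=(\lambda_m(u),\lambda_m(v))\in\mathbb R^2.$$
We have
$$Q(2j-m,m)=\lambda_m(u),\qquad Q(2j,1)=\lambda_1(v),\qquad Q(1,2j)=-\lambda_{2j-1}(v),$$
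where the last identity follows by expansion along the last row. For $1\le m\le2j-2$ we also have
$$\det(P_m,P_{m+1})=\kappa_m\,Q(2j-m,m+1),\qquad\kappa_m:=Q(2j-m-1,m).\tag{9}$$

To verify (9), restrict to the rows $0,\dots,m$, and put
$$\omega(y,z):=\det(Te_{2j-m},\dots,Te_{2j-2},y,z),\qquad b:=(-1)^{m-1}Te_{2j-m-1}.$$
Then $\lambda_m(y)=\omega(y,e_m)$, $\lambda_{m+1}(y)=\omega(b,y)$, $\kappa_m=\omega(b,e_m)$ and $Q(2j-m,m+1)=\omega(u,v)$. Hence (9) is the three-term Plücker relation
$$\omega(u,e_m)\,\omega(b,v)-\omega(v,e_m)\,\omega(b,u)=\omega(b,e_m)\,\omega(u,v).$$

By (8), $\kappa_m\ne0$. Let $\hat m$ be the even member of $\{m,m+1\}$. The cases $p,q\ge1$ of $(A_j)$ are now equivalent to
$$\kappa_m\,\lambda_{\hat m}(u)\,\det(P_m,P_{m+1})>0,\qquad1\le m\le2j-2.\tag{$I_m$}$$
The cases $q=0$ and $p=0$ amount to
$$\lambda_1(v)>0>\lambda_{2j-1}(v).\tag{10}$$

If $j$ is even, then $(I_{j-1})$ and $(I_j)$ are equivalent. Indeed, by (5), row $j$ of $T$ reads $(1,0,\dots,0)$ in the columns $j,\dots,2j$. Expansion along this row gives $Q(j,j+1)=Q(j+1,j)$.

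*Step 3: Moves that fix the middle of the chain.* For $1\le r\le j-1$, put
$$r':=2j-r,\qquad b_r:=t_{r'-1}.$$
By (5), $b_r\in\mathbb R^j$. We claim that
$$\lambda_m(b_r)=0\ \text{ for }r<m<r',\qquad\gamma_r:=\lambda_r(b_r)\ne0,\qquad\gamma'_r:=\lambda_{r'}(b_r)\ne0.\tag{11}$$

For $m<r'$, the vectors $b_r$ and $Te_{r'-1}$ agree in the rows $0,\dots,m-1$. For $m>r$, the vector $Te_{r'-1}$ is one of the columns defining $\lambda_m$. Together these facts prove the first assertion. Taken separately, they give
$$\gamma_r=(-1)^{r-1}Q(r'-1,r),\qquad\gamma'_r=-\lambda_{r'}(e_{r'-1})=-Q(r,r'-1).$$
Now (8) completes the proof of (11), and it also shows that
$$\gamma_1>0>\gamma'_1.\tag{12}$$

The functionals $\lambda_r$ and $\lambda_{r'}$ are linearly independent on $\mathbb R^j$. Indeed, $\lambda_{r'}$ is non-zero there by (11), and it vanishes at $Te_r\in\mathbb R^j$, whereas $\lambda_r(Te_r)\ne0$ by $(*)$. Moreover, $\lambda_j(e_{j-1})=Q(j,j-1)\ne0$.

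Call $(u,v)$ *generic* if all $\lambda_m(u)$ are non-zero and $P_r,P_{r'}$ are linearly independent for all $1\le r\le j-1$. By the preceding paragraph, the generic pairs are dense in $\mathbb R^j\times\mathbb R^j$.

*Step 4: Solving from the middle outwards.* We treat $r=j-1,j-2,\dots,1$ in turn. Suppose that $(I_m)$ holds for $r+1\le m\le r'-2$. For $r=j-1$, this assumption is empty. After a small perturbation, $(u,v)$ is also generic.

For $X=(x_1,x_2)\in\mathbb R^2$, replace $(u,v)$ by $(u+x_1b_r,\ v+x_2b_r)$. By (11), the vectors $P_{r+1},\dots,P_{r'-1}$ stay fixed, so the conditions already established remain true. The next two vectors move according to
$$P_r\mapsto P_r+\gamma_rX,\qquad P_{r'}\mapsto P_{r'}+\gamma'_rX.$$
We choose $X$ so that $(I_r)$ and $(I_{r'-1})$ hold.

Suppose first that $r$ is odd. The factors $\lambda_{\hat m}(u)$ in these two conditions then stay fixed, and both conditions are affine inequalities in $X$. Their linear parts are non-zero multiples of $\det(X,P_{r+1})$ and $\det(X,P_{r'-1})$. If $r<j-1$, these linear forms are independent by genericity, since $r'-1=(r+1)'$. If $r=j-1$, then $j$ is even, the two conditions are equivalent by Step 2, and $P_j\ne0$. In either case, there is a non-empty open set of directions along each of which all sufficiently large $X$ satisfy both conditions.

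Suppose next that $r$ is even. Then $(I_r)$ prescribes the sign of a product of two linear forms in $P_r$, namely its first coordinate and $\det(P_r,P_{r+1})$. These forms are independent, because $\lambda_{r+1}(u)\ne0$. So $(I_r)$ says that $P_r$ lies in a certain non-empty open set $O_1$, which is invariant under multiplication by non-zero real numbers. Likewise, $(I_{r'-1})$ says that $P_{r'}$ lies in such a set $O_2$. The vector
$$Z:=P_r/\gamma_r-P_{r'}/\gamma'_r$$
is unchanged by the move, and it is non-zero by genericity. Choose $X_1\in O_1$ and $X_2\in O_2$ such that $X_1,X_2,Z$ are pairwise linearly independent. Then $Z=\tau_1X_1-\tau_2X_2$ with $\tau_1\tau_2\ne0$. Choose $X$ so that the new $P_r$ equals $\gamma_r\tau_1X_1$. The new $P_{r'}$ then equals $\gamma'_r\tau_2X_2$, and both conditions hold.

After the step $r=1$, all conditions $(I_1),\dots,(I_{2j-2})$ are satisfied.

*Step 5: The two ends.* The last step, $r=1$, belongs to the odd case. We can therefore take $X$ arbitrarily large along a direction with $x_1\ne0$. By (12), $\lambda_1(u)$ and $\lambda_{2j-1}(u)$ then have opposite signs.

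Finally, replace $v$ by $v+\tau u$. This changes neither the numbers $\lambda_m(u)$ nor the determinants $\det(P_m,P_{m+1})$, so all $(I_m)$ are preserved. If $\tau$ has the sign of $\lambda_1(u)$ and $|\tau|$ is large enough, then (10) holds as well. This establishes $(A_j)$ and completes the induction. $\square$
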